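\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\intercal}}

\title[Optimizing tail risks by extrapolation]{The sample complexity of optimizing tail risks by extrapolation}
\author{Claude}
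\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Conditional Value-at-Risk (CVaR) of one heavy-tailed loss at tail level $\beta$ can be estimated from a number of samples polylogarithmic in $1/\beta$. We determine how many samples are needed to minimize it over $d$ decision variables, when the loss is convex and its tail index may depend on the decision. Suppose that each decision has a Pareto-type tail with second-order exponent $\rho$, and that the loss and its gradient may be evaluated $Q$ times per sample. The answer is
\[
\min\Big\{\beta^{-1},\ \max\big\{(d/\log Q)^{1/(2\rho)},\ d^{1/(1+2\rho)}\big\}\Big\},
\]
up to factors polynomial in $\log(1/\beta)$, the inverse accuracy and a Lipschitz constant. Thus efficient algorithms need polynomially more data than is statistically necessary. For $\rho<1/2$ a gap persists for explicitly given losses, unless $\mathrm{NP}=\mathrm{RP}$. For smooth losses the dependence on $d$ disappears. One algorithm, based on a new extrapolated gradient, attains all the upper bounds.
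\end{abstract}

\maketitle

\section{Introduction}
Let $L(\bt)=\ell(\bt,\bX)$ be a random loss that is convex in a decision $\bt\in\mathbb{R}^d$. Its CVaR at tail level $\beta$ is
\[
C_\beta(\bt):=\frac1\beta\int_0^\beta v_u(\bt)\,du,\qquad v_u(\bt):=\inf\{x:P(L(\bt)>x)\le u\}.
\]
This is a convex function of $\bt$ \cite{RU}, so the main obstacle to minimizing it is statistical. Only one observation in $1/\beta$ falls in the relevant tail, and without assumptions on that tail the sample size must grow like $1/\beta$ \cite{Levy}.

Deo and Murthy \cite{DM} proposed to remove this obstacle by extrapolating gradients. For functions of $\bt\tr\bX$ with regularly varying $\bX$, they showed that
\begin{equation}\label{eq:DM}
\nabla C_\beta(\bt)\approx(\beta_0/\beta)^{\xi}\,\nabla C_{\beta_0}(\bt),\qquad \beta_0>\beta,
\end{equation}
where $\xi$ is the tail index of the loss. They used this formula in gradient descent and observed large savings, but left open how much data the optimization requires. Asymptotic guarantees for extrapolated decisions are available in fixed dimension, for portfolios \cite{MR,PD} and for chance constraints \cite{DM25}.

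In the portfolio results all decisions share one tail index. Formula \eqref{eq:DM} then only rescales the gradient, and the best decision at level $\beta_0$ remains nearly best at level $\beta$. However, a decision can also change the index, as the exposure in a compounded loss $\exp(\bt\tr\bX)$ does. This is where the choice matters most, because the risks of two decisions can differ by a power of $1/\beta$. Davar, Godin and Garrido \cite{DGG} refit the tail at every iterate and differentiate numerically, with experimental support. We know of no sample complexity bound for such methods.

We assume that the loss of each single decision satisfies a standard tail condition, with no model for the joint tail. Our contributions are as follows.
\begin{itemize}
\item[1)] We correct \eqref{eq:DM} by a term containing the gradient of the tail index. A randomly perturbed descent along the corrected gradient needs about $\min\{\beta^{-1},d^{1/(2\rho)}\}$ samples, where $\rho$ is the second-order exponent of the tail. For smooth losses the requirement is polylogarithmic in $1/\beta$ and free of $d$. A branching version trades computation for data, down to $d^{1/(1+2\rho)}$ samples (Theorem~\ref{thm:upper}).
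\item[2)] We prove matching lower bounds for all algorithms, at every query budget and every degree of smoothness (Theorem~\ref{thm:lower}). In particular, for nonsmooth losses with $d\ge\beta^{-2\rho}$, efficient algorithms cannot improve on $1/\beta$ by more than logarithmic factors, even though the risk of any one decision is easy to estimate.
\item[3)] We show that the gap between efficient and unrestricted algorithms also arises from NP-hardness, with a known loss and fully observed data (Theorem~\ref{thm:np}).
\end{itemize}

The extrapolated objective is only approximately convex. Our use of smoothing and of a hidden direction follows work on optimization with erroneous value oracles, where errors of order $d^{-1/2}$ are critical \cite{SV,RL}. Here each sampled loss is exactly convex, its gradient is observed, and the error has to come from an admissible tail. Our statistical lower bound adapts the random families of nearly orthogonal directions that Feldman \cite{Feldman} used against empirical risk minimization. The exponent $1/(1+2\rho)$ comes from using two thresholds: a few very extreme observations produce a list of candidates, and many moderately extreme observations choose among them.

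Section~\ref{sec:alg} presents the model and the algorithm, and Section~\ref{sec:lower} the lower bounds. The theorems are proved in Section~\ref{sec:proofs}, with intermediate lemmas proved in the appendix.

\textbf{Notation.} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $B(\bt,r)$ is a closed ball, and $\U:=\{\bt:\|\bt\|<2\}$. We fix $\rho,A>0$ and $0<\underline\xi<\overline\xi<1/2$. Positive constants $c,c_0,c_1,\dots$ depend only on these four numbers, and $c$ may change between occurrences. For a level $\beta\in(0,1/8]$, an accuracy $\eps\in(0,1/2]$ and a Lipschitz constant $G\ge1$, put
\[
T:=\log(1/\beta),\qquad K:=GT/\eps .
\]
We write $x\preceq y$ if $x\le K^cy$ for some $c$. Since $T>2$, powers of $T$ or $K$ absorb constants.

\section{CVaR optimization via extrapolated gradients}\label{sec:alg}
Let $\Theta$ be a nonempty closed convex subset of the unit ball, and let $\kappa\in[1,\infty]$.

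\begin{assumption}\label{as:loss}
For every $\bx$, the function $\ell(\cdot,\bx)$ is positive and convex on $\U$, and $\log\ell(\cdot,\bx)$ is $G\Gamma(\bx)$-Lipschitz. Here $\Gamma\ge1$ and $P(\Gamma(\bX)>t)\le e^{1-t}$. If $\kappa<\infty$, then $\log\ell(\cdot,\bx)$ also has a $\kappa\Gamma(\bx)^2$-Lipschitz gradient.
\end{assumption}

This covers $\exp(\bt\tr\bX)$ with $\|\bX\|$ subexponential, and finite sums and (for $\kappa=\infty$) maxima of such terms. After translating and rescaling $\bt$, it also covers portfolio losses $\bt\tr\bX$ with positive $\bX$, on balls inside the positive orthant.

\begin{assumption}\label{as:tail}
For every $\bt\in\U$ there are $a(\bt)\in\mathbb{R}$ and $\xi(\bt)\in[\underline\xi,\overline\xi]$ such that
\[
\big|\log v_u(\bt)-a(\bt)-\xi(\bt)\log(1/u)\big|\le Au^\rho,\qquad 0<u\le1/2 .
\]
\end{assumption}

This is the quantile form of Hall's condition \cite{Hall}. The bound $\overline\xi<1/2$ gives finite variance, as in \cite{DM}.

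\subsection{Samples and queries}
An algorithm knows $\Theta$ and the numerical parameters above, but not $a(\cdot)$, $\xi(\cdot)$ or the law of $\bX$. It has access to independent scenarios $\bX_1,\dots,\bX_n$. A query $(\bt,i)$ with $\bt\in\U$ returns $\ell(\bt,\bX_i)$ and a subgradient $\nabla\ell(\bt,\bX_i)$, given by a fixed measurable selection. The algorithm may be randomized and adaptive, and makes at most $nQ$ queries, where $Q\in[3,\infty]$. It must output $\hat\bt\in\Theta$ with
\begin{equation}\label{eq:goal}
P\Big(C_\beta(\hat\bt)\le(1+\eps)\min_{\bt\in\Theta}C_\beta(\bt)\Big)\ge\frac23 .
\end{equation}
Let $n^*$ be the least $n$ such that, for every $\Theta$, some algorithm achieves \eqref{eq:goal} on all instances satisfying Assumptions \ref{as:loss} and~\ref{as:tail}. We shall compare it with
\[
\Psi:=\min\big\{\beta^{-1},\ \kappa^{1/\rho},\ D\big\},\qquad D:=\max\big\{(d/\log Q)^{1/(2\rho)},\ d^{1/(1+2\rho)}\big\}.
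\]

\subsection{The extrapolated gradient}
When the index varies, rescaling $\nabla C_{\beta_0}$ can give the wrong sign.

\begin{example}
Let $\Theta=[-1,1]$, let $Y$ be standard exponential, and let $\log L(\theta)=(Y+\theta(y-Y)/4)/4$. Each loss is exactly Pareto, with $\xi(\theta)=1/4-\theta/16$, and
\[
\frac{d}{d\theta}\log C_u(\theta)=\frac1{16}\Big(y-\log\frac1u-\frac1{1-\xi(\theta)}\Big).
\]
Take $y=2+\log(1/\beta_0)<T$. Descent along a positive multiple of $\nabla C_{\beta_0}$ leads to $\theta=-1$. The minimizer of $C_\beta$ is $\theta=1$, and it is better by a factor of at least $e^{(T-y)/8}$.
\end{example}

For $u\in[\beta,1/8]$, the quantity $\log_2(C_u/C_{2u})$ approximates $\xi(\bt)$. Inserting it in Weissman's extrapolation \cite{Weissman} gives a surrogate for $\log C_\beta$. With $\lambda:=\log_2(u/\beta)$, the surrogate and its gradient are
\begin{equation}\label{eq:F}
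F_u:=\log C_u+\lambda\log\frac{C_u}{C_{2u}},\qquad
\nabla F_u=\frac{\nabla C_u}{C_u}+\lambda\Big(\frac{\nabla C_u}{C_u}-\frac{\nabla C_{2u}}{C_{2u}}\Big).
\end{equation}
The last term is the correction to \eqref{eq:DM}. Note that $F_\beta=\log C_\beta$. We call $\bz$ \emph{regular} if $C_\beta$, $C_u$ and $C_{2u}$ are differentiable at $\bz$. By convexity, almost every point is regular.

Given a batch of $b$ scenarios, a point $\bz$ and $s\in\{u,2u\}$, select the $\lceil bs\rceil$ scenarios with the largest losses at $\bz$, breaking ties at random. Estimate $C_s(\bz)$ and $\nabla C_s(\bz)$ by the sums of $\ell$ and $\nabla\ell$ over these scenarios, divided by $bs$. Substitution in \eqref{eq:F} gives estimates $\hat F_u(\bz)$ and $\hat\bg_u(\bz)$. We project $\hat\bg_u(\bz)$ onto $B(\boldsymbol 0,\Lambda)$, where $\Lambda=K^{c_0}$ is the Lipschitz bound of Lemma~\ref{lem:basic}.

\subsection{The proposed algorithm}
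Put $\eta:=\eps/100$, $r:=\eta/(4\Lambda)$ and $N:=\lceil4\Lambda^2/\eta^2\rceil$. Let $\Pi_\Theta$ be the projection onto $\Theta$. The inputs and batch sizes are chosen in Section~\ref{sec:pf-upper}.

\begin{framed}
\noindent\textbf{Algorithm 1: Extrapolated gradient descent with branching}

\noindent\textbf{Input:} search level $u$, validation level $u'$, integers $M,R\ge1$.

\noindent\textbf{Step 1:} Let the list $\mathcal T_1$ consist of one point of $\Theta$.

\noindent\textbf{Step 2:} For $j=1,\dots,N$, take one fresh batch. For each $\bt\in\mathcal T_j$, draw $M$ independent points $\bZ$ uniformly from $B(\bt,r)$. Each gives a child
\[
\Pi_\Theta\big(\bt-\eta\Lambda^{-2}\hat\bg_u(\bZ)\big),
\]
computed from this batch. The children form the list $\mathcal T_{j+1}$.

\noindent\textbf{Step 3:} Take $R$ fresh batches. At each point of $\mathcal T_1,\dots,\mathcal T_N$, compute a median of the $R$ values of $\hat F_{u'}$. Return a point with the smallest median.
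\end{framed}

For $M=1$, Step 2 is projected gradient descent with a single pass over the data.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:loss} and \ref{as:tail}, Algorithm 1 achieves \eqref{eq:goal} within the query budget with $n\preceq\Psi$ samples. With $M=1$, it achieves \eqref{eq:goal} with a total number of samples and queries
\[
\preceq\min\big\{\beta^{-1},\ \kappa^{1/\rho},\ d^{1/(2\rho)}\big\}.
\]
\end{theorem}

\section{Lower bounds for data-driven extrapolation}\label{sec:lower}
Define $\gamma:=\frac14(\overline\xi-\underline\xi)\min\{1,G/T\}$.

\begin{theorem}\label{thm:lower}
There is a constant $c$ with the following property. Let $\Theta$ be the unit ball and $1\le n\le T^{-c}\Psi$. For every algorithm making at most $nQ$ queries, there is an instance satisfying Assumptions \ref{as:loss} and \ref{as:tail} on which
\[
P\Big(C_\beta(\hat\bt)\ge(n\beta)^{-\gamma/4}\min_{\bt\in\Theta}C_\beta(\bt)\Big)\ge\frac45 .
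\]
For $Q=\infty$, this holds even if the algorithm knows $\ell$ and observes the scenarios.
\end{theorem}

We may take $c$ so large that $n\beta\le1/e$, and then the ratio exceeds $1+\gamma/4$. If also $n\le\beta^{-1/2}$, it exceeds $1+\gamma T/8$. The two theorems therefore give the following.

\begin{corollary}
If $\eps\le\gamma/4$, then
\[
T^{-c}\,\Psi\le n^*\le K^c\,\Psi .
\]
The same holds for every $\eps\le(\overline\xi-\underline\xi)/32$ when $\Psi\le\beta^{-1/2}$.
\end{corollary}

\begin{remark}
Take $G=1$, $\kappa=\infty$, a small fixed $\eps$, $\rho=1/4$ and $\beta=d^{-4}$. Up to logarithms, the risk of one decision can be estimated from $O(1)$ samples (Lemmas \ref{lem:basic} and~\ref{lem:est}). Finding a good decision takes $d^{2/3}$ samples, and finding one with polynomially many queries takes $d^2$. To lower the exponent $2$ by a fixed amount, one needs a number of queries exponential in a power of $d$.
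\end{remark}

\begin{remark}
If $\xi$ is constant on $\Theta$, then $\log C_\beta-\log C_u$ is within $2Au^\rho$ of a constant. It then suffices to optimize at a level $u$ of order $\eps^{1/\rho}$, at a cost free of $d$ and $\beta$. This property is fragile: for $G=1$, the index in our hard instances varies by only $O(1/T)$. For $G\ge T$ the excess risk in Theorem~\ref{thm:lower} is a fixed power of $1/(n\beta)$.
\end{remark}

The next result does not restrict the algorithm to queries. In it, the four fixed constants and $\nu$ are rational, and real inputs are read digit by digit.

\begin{theorem}\label{thm:np}
Let $0<\nu<1/(4\rho)$, $n=\lceil d^\nu\rceil$, $\beta=n^{-2}$, $G=1$, $\kappa=\infty$ and $\eps=(\overline\xi-\underline\xi)/32$, and let $\Theta$ be the unit ball. There is a family of losses $\ell_d$, with $\log\ell_d$ computable to any precision in polynomial time, such that the following holds. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm observing $n$ scenarios achieves \eqref{eq:goal} for all members of the family and all laws satisfying Assumptions \ref{as:loss} and~\ref{as:tail}.
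\end{theorem}

If $\rho<1/2$, we can take $1/(1+2\rho)<\nu<1/(4\rho)$. Theorem~\ref{thm:upper} then shows that these $n$ scenarios contain enough information, for large $d$.

\section{Proofs of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:np}}\label{sec:proofs}
Throughout, put $q:=\min\{\log Q,d^{1/(1+2\rho)}\}$. Then $D=(d/q)^{1/(2\rho)}\ge q\ge1$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf-upper}
In the following statements $u\in[\beta,1/8]$.

\begin{lemma}\label{lem:basic}
There are $c_0,c_1\ge1$ such that $F_u$ and $\log C_s$, for $s\in[\beta,1/4]$, are Lipschitz on $\U$ with constant $\Lambda=K^{c_0}$, and
\[
\sup_{\U}|F_u-\log C_\beta|\le\delta_u,
\]
where $\delta_\beta:=0$ and $\delta_u:=c_1Tu^\rho$ for $u>\beta$.
\end{lemma}

\begin{lemma}\label{lem:est}
There is $c_2$ such that the following holds for $\zeta\in(0,1/2)$, $bu\ge(K/\zeta)^{c_2}$ and each fixed $\bz\in\U$. With probability at least $1-\zeta$, we have $|\hat F_u(\bz)-F_u(\bz)|\le\zeta$ and, if $\bz$ is regular, $\|\hat\bg_u(\bz)-\nabla F_u(\bz)\|\le\zeta$.
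\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $\kappa<\infty$. There is $c_3$ such that, if $\bz,\bz'\in\U$, $\bz$ is regular, and both $u^\rho$ and $\|\bz'-\bz\|$ are at most $K^{-c_3}$, then
\[
\big|F_u(\bz')-F_u(\bz)-\nabla F_u(\bz)\tr(\bz'-\bz)\big|\preceq\kappa\|\bz'-\bz\|^2+u^\rho .
\]
\end{lemma}

\noindent\textit{\textbf{Step 1: Descent directions.}}
Let $\bt^*$ minimize $C_\beta$ over $\Theta$, and put $\Delta(\bt):=1-C_\beta(\bt^*)/C_\beta(\bt)\in[0,1)$.

\begin{proposition}\label{prop:descent}
Let $\bt\in\Theta$, let $\bZ$ be uniform on $B(\bt,r)$, and put $J:=\nabla F_u(\bZ)\tr(\bt-\bt^*)$.
\begin{itemize}
\item[(a)] $\E J\ge\Delta(\bt)-\eta-4\delta_u\sqrt d/r$.
\item[(b)] If $\sigma:=2\delta_u/(r\eta)\in(0,1/4]$, then $P(J\ge\Delta(\bt)-3\eta)\ge\pi:=\frac{\eta\sigma}{3\Lambda}e^{-4d\sigma^2}$.
\item[(c)] If $u^\rho\le K^{-c}/\kappa$ for a large enough $c$, then $J\ge\Delta(\bt)-2\eta$ almost surely.
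\end{itemize}
\end{proposition}

\begin{proof}
We may assume $\bt\ne\bt^*$. Write $\Delta=\Delta(\bt)$. For $\bz\in B(\bt,r)$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:ratio}
1-\frac{C_\beta(\bz+\bt^*-\bt)}{C_\beta(\bz)}\ge1-e^{2\Lambda r}(1-\Delta)\ge\Delta-\eta .
\end{equation}
By convexity of $C_\beta$, it follows that $\nabla\log C_\beta(\bz)\tr(\bt-\bt^*)\ge\Delta-\eta$ at regular $\bz$.

Partition the ball into chords parallel to $\bt-\bt^*$, and let $h$ be the half-length of the chord through $\bZ$. Given the chord, $\bZ$ is uniform on it. The Lipschitz function $F_u-\log C_\beta$ changes by at most $2\delta_u$ between its endpoints, and $\|\bt-\bt^*\|\le2$. Hence, for almost every chord,
\begin{equation}\label{eq:chord}
\E[J\mid\text{chord}]\ge\Delta-\eta-2\delta_u/h .
\end{equation}
Let $\alpha_d$ be the volume of the unit ball of $\mathbb{R}^{d-1}$ divided by that of $\mathbb{R}^d$, so that $1/2\le\alpha_d\le\sqrt d$. Integrating over chords gives $\E[1/(2h)]=\alpha_d/r$. This proves (a).

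On a chord with $h\ge\sigma r$, the right side of \eqref{eq:chord} is at least $\Delta-2\eta$. Since $J-(\Delta-3\eta)\le3\Lambda$, the conditional probability that $J\ge\Delta-3\eta$ is at least $\eta/(3\Lambda)$. The coordinate of $(\bZ-\bt)/r$ along the chords has density $\alpha_d(1-t^2)^{(d-1)/2}$, and its absolute value is at most $h/r$. Integrating over $\sigma\le|t|\le2\sigma$ gives
\[
P(h\ge\sigma r)\ge\sigma(1-4\sigma^2)^{d/2}\ge\sigma e^{-4d\sigma^2}.
\]
This proves (b).

For (c), let $\bz\in B(\bt,r)$ be regular and put $\bz'=\bz+t(\bt^*-\bt)$ with $0<t\le K^{-c_3}/2$. Convexity and \eqref{eq:ratio} give $\log C_\beta(\bz)-\log C_\beta(\bz')\ge t(\Delta-\eta)$. By Lemmas \ref{lem:basic} and~\ref{lem:smooth},
\[
\nabla F_u(\bz)\tr(\bt-\bt^*)\ge\Delta-\eta-K^{c}\big(\kappa t+u^\rho/t\big).
\]
For a large enough $c_4$, the last term is at most $\eta$ when $t=K^{-c_4}/\kappa$ and $u^\rho\le K^{-2c_4}/\kappa$.
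\end{proof}

\noindent\textit{\textbf{Step 2: The lists contain a good point.}}
Put $\zeta=\eta/(10\Lambda N)$. Use batches of size $\lceil(K/\zeta)^{c_2}/u\rceil$ for the search and $\lceil(K/\zeta)^{c_2}/u'\rceil$ for validation. Consider any branch $\bt_1,\dots,\bt_{N+1}$, with gradient estimates $\hat\bg_1,\dots,\hat\bg_N$. The projection is nonexpansive, so
\[
\|\bt_{j+1}-\bt^*\|^2\le\|\bt_j-\bt^*\|^2-2\eta\Lambda^{-2}\hat\bg_j\tr(\bt_j-\bt^*)+\eta^2\Lambda^{-2}.
\]
Summing over $j$ gives
\begin{equation}\label{eq:regret}
\frac1N\sum_{j=1}^N\hat\bg_j\tr(\bt_j-\bt^*)\le\frac{2\Lambda^2}{\eta N}+\frac\eta2\le\eta .
\end{equation}
We show that in each of two cases, with probability at least $0.84$, some point of $\mathcal T_1,\dots,\mathcal T_N$ has $\Delta\le\eps/4$.

\emph{No branching.} Let $M=1$ and, with $c$ large,
\[
u=\max\big\{\beta,\ K^{-c}\kappa^{-1/\rho},\ K^{-c}d^{-1/(2\rho)}\big\}.
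\]
Proposition~\ref{prop:descent}(a) or (c) gives $\E J\ge\Delta(\bt)-2\eta$ for all $\bt\in\Theta$. By Lemma~\ref{lem:est}, the expected error of a gradient estimate is at most $\zeta+2\Lambda\zeta\le\eta/2$. So the $j$th term of \eqref{eq:regret} has conditional mean at least $\Delta(\bt_j)-3\eta$, given the past. Thus $\E\min_{j\le N}\Delta(\bt_j)\le4\eta$, and Markov's inequality gives the claim.

\emph{Branching.} Let $u>\beta$ be such that $\sigma\le1/4$, and let $M=\lceil\pi^{-1}\log(20N)\rceil$. We select a branch for the analysis. At $\bt_j$, follow the first of the $M$ perturbations for which $J\ge\Delta(\bt_j)-3\eta$. By Proposition~\ref{prop:descent}(b), there is one except with probability at most $1/(20N)$. This choice does not involve the $j$th batch. Hence the gradient estimate there has error at most $\zeta$, except with probability at most $\zeta$. All $N$ steps succeed with probability at least $0.94$, and then \eqref{eq:regret} gives $\min_{j\le N}\Delta(\bt_j)\le4\eta+2\zeta\le\eps/4$.

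\medskip
\noindent\textit{\textbf{Step 3: Validation.}}
Take $u'=\max\{\beta,K^{-c}\}$ with $c\ge2$ so large that $\delta_{u'}\le\eta$, and take $R=\lceil8\log(10NM^N)\rceil$. There are at most $NM^N$ candidates, and they are independent of the validation batches. By Lemma~\ref{lem:est} and Hoeffding's inequality, each median is within $2\eta$ of $\log C_\beta$ except with probability at most $e^{-R/8}$. So with probability at least $0.84-0.1>2/3$,
\[
\log\frac{C_\beta(\hat\bt)}{C_\beta(\bt^*)}\le-\log(1-\eps/4)+4\eta\le\log(1+\eps).
\]

\noindent\textit{\textbf{Step 4: Cost.}}
The number of samples is $\preceq1/u+\log(NM^N)$, and each is queried at most $NM^N$ times. For $M=1$, the total number of queries is also $\preceq1/u$. This proves the second assertion. By adding unused samples, we meet the query budget for every $Q$.

It remains to show that $n^*\preceq D$. In the branching case $\log(1/\sigma)\le\rho T$ and $\sigma\preceq u^\rho$. Therefore, for some $c_5$,
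\[
\log(NM^N)\le K^{c_5}(1+du^{2\rho}).
\]
If $q\le2K^{c_5}$, then $d^{1/(2\rho)}\preceq D$ and $M=1$ suffices. Otherwise put $u=K^{-c_6}/D$ with $c_6$ large. If $u\le\beta$, then $\beta^{-1}\preceq D$ and again $M=1$ suffices. If $u>\beta$, then $\sigma\le1/4$ and $du^{2\rho}=K^{-2\rho c_6}q$, so $\log(NM^N)\le q$. Each scenario is queried at most $e^q\le Q$ times, and the number of samples is $\preceq D+q\le2D$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}
Put $\xi_0=(\underline\xi+\overline\xi)/2$, $y=\log(10n)$ and $\tau=c_7e^{-\rho y}/y$, where $c_7\le1/8$ is a small constant fixed in the proof of Lemma~\ref{lem:hard}. We may assume $n\beta\le1/100$. Then
\begin{equation}\label{eq:Ty}
T-y\ge\tfrac12\log\frac1{n\beta}\ge1 .
\end{equation}
Say that $\bt$ \emph{touches} a unit vector $\bw$ if $|\bw\tr\bt|>\tau$.

\begin{lemma}\label{lem:pack}
Let $m=\lceil16/\tau^2\rceil$ and $I=\lfloor\frac12e^{d/(2m)}\rfloor$. There are unit vectors $\bw_1,\dots,\bw_I$ such that every $\bt\in\U$ touches $\bw_j$ for fewer than $m$ indices $j$.
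\end{lemma}

We have $m\le cT^2n^{2\rho}$ and $d=qD^{2\rho}$. By increasing the exponent of $T$ in the hypothesis on $n$, we can therefore ensure that
\begin{equation}\label{eq:I}
\log I\ge c_8Tq\qquad\text{and}\qquad2\gamma y/\tau\le\kappa,
\end{equation}
with $c_8$ as large as we wish.

\medskip
\noindent\textit{\textbf{Step 1: The instances.}}
A scenario is a pair $(Y,S)$ with $S\subset\{1,\dots,I\}$. Under the law $P_i$, the variable $Y$ is standard exponential. If $Y>y$, then $S=\{i\}$. If $Y\le y$, then $S$ contains $i$, and contains each other index independently with probability $p$. Define
\[
\phi(t,Y):=\gamma\big(y\sqrt{t^2+\tau^2}-Yt\big).
\]
For $Y\le y$, define also
\[
\psi(\bt):=\max\Big\{3\gamma y\tau,\ \max_{j\in S}\phi(\bw_j\tr\bt,Y)\Big\},\qquad
\tilde\psi(\bt):=\min_{\bz\in\mathbb{R}^d}\Big\{\psi(\bz)+\frac{\gamma y}{\tau}\|\bz-\bt\|^2\Big\}.
\]
The loss is the same function of the scenario under all the laws $P_i$:
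\[
\log\ell(\bt,(Y,S)):=\begin{cases}\xi_0Y+\tilde\psi(\bt),&Y\le y,\\ \xi_0Y+\phi(\bw_j\tr\bt,Y),&Y>y,\ S=\{j\}.\end{cases}
\]
For $Y\le y$ we have
\begin{equation}\label{eq:floor}
\phi(t,Y)\ge0\ \text{ for all }t,\qquad\phi(t,Y)\le3\gamma y\tau\ \text{ for }|t|\le\tau .
\end{equation}
The function $\psi$ is convex and $2\gamma y$-Lipschitz. So is its Moreau envelope $\tilde\psi$. The envelope has the same minimum and minimizers as $\psi$, has a $(2\gamma y/\tau)$-Lipschitz gradient, and satisfies $\psi-\gamma y\tau\le\tilde\psi\le\psi$. For all $Y$, the function $\phi(\cdot,Y)$ is convex and $\gamma(y+Y)$-Lipschitz, with second derivative at most $\gamma y/\tau$. Since $\gamma\le1/8$ and $\gamma y\le G/8$, \eqref{eq:I} shows that Assumption~\ref{as:loss} holds with $\Gamma=1+Y$.

\begin{lemma}\label{lem:hard}
There is $p_0\in[e^{-cT},1)$ such that the following holds for $0\le p\le p_0$. Each $P_i$ satisfies Assumption~\ref{as:tail}. Under $P_i$, if $\bt$ does not touch $\bw_i$, then $C_\beta(\bt)\ge e^{\gamma(T-y)/2}C_\beta(\bw_i)$.
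\end{lemma}

Choose $i$ uniformly at random. The event $\mathcal A=\{Y_1,\dots,Y_n\le y\}$ is independent of $i$ and has probability at least $9/10$. By Lemma~\ref{lem:hard} and \eqref{eq:Ty}, it suffices to show that, given $\mathcal A$, the output touches $\bw_i$ with probability at most $1/10$.

\medskip
\noindent\textit{\textbf{Step 2: The case $q=\log Q$.}}
Take $p=0$. On $\mathcal A$, a point that does not touch $\bw_i$ minimizes $\psi$, by \eqref{eq:floor}. A query to scenario $k$ at such a point therefore returns the value $\exp(\xi_0Y_k+3\gamma y\tau)$ and gradient zero.

Run the algorithm with these answers to all its queries. The queries and the output are at most $nQ+1$ points, and they are independent of $i$. If none touches $\bw_i$, this run coincides with the true run. The probability that one does is at most $(nQ+1)m/I$. This is at most $1/10$ by \eqref{eq:I}, because $\log((nQ+1)m)\le q+cT$.

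\medskip
\noindent\textit{\textbf{Step 3: The case $q=d^{1/(1+2\rho)}$.}}
Here $n\le D=q$. Take $p=p_0$ and reveal the scenarios. On $\mathcal A$, their likelihood under $P_j$ is the same for all $j\in\mathcal I:=S_1\cap\dots\cap S_n$, and is zero for other $j$. So the posterior law of $i$ is uniform on $\mathcal I$. Given $\mathcal A$, the variable $|\mathcal I|-1$ is binomial with parameters $I-1$ and $p^n$. The output therefore touches $\bw_i$ with conditional probability at most
\[
m\,\E\big[1/|\mathcal I|\ \big|\ \mathcal A\big]\le\frac{m}{Ip^n}\le\frac{e^{cTq}}{I}\le\frac1{10}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:np}}
We hide a satisfying assignment in a codeword, a device also used for sample lower bounds in PAC learning \cite{BKST}. We need two published results.
\begin{itemize}
\item Weighted list decoding \cite{GS}. Give nonnegative integer weights $\mu_l$ to the points of $\mathbb F^2$, for a finite field $\mathbb F$. In time polynomial in $|\mathbb F|$ and $\sum\mu_l$, one can list all polynomials of degree at most $k$ whose graph has weight greater than $(k\sum\mu_l^2)^{1/2}$.
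\item Unique satisfiability \cite{VV}. Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}

Let $d=h^2$ with $h$ a large prime, and index the coordinates by $\mathbb F_h^2$. Define $y$ and $\tau$ as in Section~\ref{sec:pf-lower}, with $c_7$ rational, and put $k=\lfloor\tau^2h/100\rfloor$. Since $2\rho\nu<1/2$, the integer $k$ is at least a fixed positive power of $d$. For $j\in\{0,1\}^k$, let $\bw_j$ be $h^{-1/2}$ times the indicator of the graph of the polynomial with coefficient vector $j$.

Given $\bt\in\U$, use the weights $\mu_l=\lfloor h|\theta_l|\rfloor$, for which $\sum\mu_l^2\le4h^2$. If $\bt$ touches $\bw_j$, the corresponding graph has weight at least $h(\tau\sqrt h-1)\ge9h\sqrt k$. Hence a list containing all touched indices can be computed in polynomial time.

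Define $\ell_d$ as in Section~\ref{sec:pf-lower}, with these vectors and with $\psi$ in place of $\tilde\psi$. When $Y\le y$, represent $S$ by a formula of size at most $d$ in $k$ variables, whose satisfying assignments form $S$. When $Y>y$, write the element of $S$ explicitly. By \eqref{eq:floor}, only touched indices affect $\psi$. So $\log\ell_d$ can be computed by listing them and testing the formula on each. For $p=0$, the proof of Lemma~\ref{lem:hard} uses only that $\bw_i$ is a unit vector and that $\psi-\gamma y\tau\le\tilde\psi\le\psi$. Both assumptions and the conclusion of that lemma therefore hold here.

Let $\Phi$ be a formula with a unique satisfying assignment. Choose $d$ polynomial in its size, and pad $\Phi$ to $k$ variables by forcing the new ones to be zero. Call the resulting assignment $i$. Under $P_i$ with $p=0$, a scenario with $Y\le y$ can be written as $(Y,\Phi)$. We can thus simulate $n$ scenarios conditioned on $\mathcal A$ without knowing $i$.

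For large $d$ we have $T-y\ge T/4$, so $e^{\gamma(T-y)/2}>1+\eps$. An algorithm achieving \eqref{eq:goal} must therefore output a point touching $\bw_i$ with probability at least $2/3-1/10>1/2$ on the simulated data. List decoding this point and testing $\Phi$ recovers $i$. \qed

\section{Conclusions}
When decisions affect the tail index, extrapolating a decision is harder than extrapolating a risk. For smooth losses, the corrected gradient \eqref{eq:F} removes the factor $1/\beta$ at no cost in dimension. For nonsmooth losses that factor is replaced by a power of $d$, and the power depends on the available computation. We have not optimized the powers of $G$, $1/\eps$ and $\log(1/\beta)$, and the algorithm is given $\rho$ and $A$. It remains open whether the exponent $1/(4\rho)$ in Theorem~\ref{thm:np} can be raised to $1/(2\rho)$.

\appendix
\section{Proofs of intermediate lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:basic}.}
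Fix $\bt\in\U$ and $s\in[\beta,1/4]$, and omit $\bt$ from the notation. Integrating Assumption~\ref{as:tail} gives
\[
\big|\log C_s-a+\log(1-\xi)-\xi\log(1/s)\big|\le As^\rho .
\]
Use this at $s=\beta,u,2u$. Since $\lambda\le2T$, the bound on $F_u-\log C_\beta$ follows.

Randomizing at the atoms of $L$ with an independent uniform variable, we obtain a uniform variable $V$ with $L=v_V$ almost surely. Then $C_s=\E[L\mid V\le s]$. Fix $k>1$ with $2k\overline\xi<1$. Assumption~\ref{as:tail} gives $\E[L^{2k}\mid V\le2s]\le cC_s^{2k}$. Also $P(\Gamma>t\mid V\le2s)\le e^{1+T-t}$, so each fixed conditional moment of $\Gamma$ is $\preceq1$. H\"older's inequality, together with $L\le C_s$ on $\{V>2s\}$, gives
\begin{equation}\label{eq:mom}
\E[\Gamma^2L^2;V\le2s]\preceq sC_s^2,\qquad\E L^2\preceq C_s^2 .
\end{equation}
Conditioning on any event of probability $s$ gives an expectation at most the CVaR. So for $\bt'\in\U$,
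\[
C_s(\bt')\ge\E[\ell(\bt',\bX)\mid V\le s]\ge C_s(\bt)+\E[\nabla\ell(\bt,\bX)\mid V\le s]\tr(\bt'-\bt).
\]
Thus, wherever $C_s$ is differentiable, we have the formula (compare \cite{HL})
\begin{equation}\label{eq:grad}
\nabla C_s(\bt)=\E[\nabla\ell(\bt,\bX)\mid V\le s].
\end{equation}
Since $\|\nabla\ell\|\le G\Gamma L$, \eqref{eq:mom} gives $\|\nabla\log C_s\|\preceq1$ almost everywhere. The function $\log C_s$ is locally Lipschitz and $\U$ is convex, so the Lipschitz bounds follow. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:est}.}
Fix $s\in\{u,2u\}$. Put $k=bs$ and $f=(\ell(\bz,\bX),\nabla\ell(\bz,\bX))/C_s(\bz)$, and define $V$ as above at the point $\bz$. Let $(f_i,V_i)$ be the copies in the batch. We may break ties so that the selected scenarios are the $\lceil k\rceil$ with the smallest $V_i$. Let $\hat f$ be the sum of $f_i/k$ over these scenarios, and put
\[
\tilde f=\frac1k\sum_{i:V_i\le s}f_i,\qquad\bar f=\E\tilde f=\E[f\mid V\le s].
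\]
By \eqref{eq:mom}, $\E[\|f\|^2;V\le2s]\preceq s$. Hence $\E\|\tilde f-\bar f\|^2\preceq1/k$.

By Chebyshev's inequality, at least $k$ of the $V_i$ are at most $2s$, except with probability at most $2/k$. In that case the two sums differ in $H=|\#\{i:V_i\le s\}-\lceil k\rceil|$ terms, all with $V_i\le2s$. Therefore
\[
\|\hat f-\tilde f\|\le\frac{\sqrt H}{k}\Big(\sum_{i:V_i\le2s}\|f_i\|^2\Big)^{1/2}.
\]
As $\E H\le2\sqrt k$, the Cauchy--Schwarz inequality shows that the right side has expectation $\preceq k^{-1/4}$. So $P(\|\hat f-\bar f\|>k^{-1/8})\preceq k^{-1/8}$.

The first coordinate of $\bar f$ is $1$. If $\bz$ is regular, the others form $\nabla\log C_s(\bz)$, by \eqref{eq:grad}. Within distance $1/2$ of $\bar f$, the maps $(x,\bg)\mapsto\log x$ and $(x,\bg)\mapsto\bg/x$ have Lipschitz constants $\preceq1$. Finally $\lambda\le2T$, and projection onto $B(\boldsymbol0,\Lambda)$ does not increase the error. The lemma follows for large $c_2$. \qed

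\medskip
\noindent\textbf{Proof of Lemma \ref{lem:smooth}.}
Fix $s\in\{u,2u\}$. Write $t=\|\bz'-\bz\|$, $L=\ell(\bz,\bX)$, $L'=\ell(\bz',\bX)$ and $v=v_s(\bz)$, and define $V$ at the point $\bz$. By \cite{RU}, $C_s(\bz')\le v+s^{-1}\E(L'-v)^+$, with equality when $\bz'=\bz$. Put
\begin{align*}
R_1&=\big(L'-L-\nabla\ell(\bz,\bX)\tr(\bz'-\bz)\big)\,\mathbb I(V\le s),\\
R_2&=|L'-L|\,\mathbb I\big(\min\{L,L'\}\le v\le\max\{L,L'\}\big).
\end{align*}
Since $L\ge v$ on $\{V\le s\}$ and $L\le v$ elsewhere,
\[
(L'-v)^+\le(L-v)^++(L'-L)\mathbb I(V\le s)+R_2 .
\]
With convexity and \eqref{eq:grad}, this gives
\begin{equation}\label{eq:taylor}
0\le C_s(\bz')-C_s(\bz)-\nabla C_s(\bz)\tr(\bz'-\bz)\le s^{-1}\E[R_1+R_2].
\end{equation}
Let $\Gamma_0=4(1+\rho)T$. Take $c_3$ so large that $G\Gamma_0t\le1$ and $\Lambda t\le1$. The variable $w=\log(L'/L)$ satisfies $|w|\le G\Gamma t\le\Gamma/4$.

On $\{\Gamma>\Gamma_0\}$ we use $R_1+R_2\le3Le^{\Gamma/4}$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, this event contributes $\preceq e^{T-\Gamma_0/4}C_s(\bz)\le u^\rho C_s(\bz)$ to \eqref{eq:taylor}.

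On $\{\Gamma\le\Gamma_0\}$ we have $|w|\le1$, so $L'-L\le L(w+w^2)$. Smoothness of $\log\ell$ then gives $R_1\preceq\kappa t^2L\,\mathbb I(V\le s)$. If $R_2>0$ on this event, then $|\log L-\log v|\le G\Gamma_0t$ and $R_2\preceq tv$. For $|x|\le\log2$, Assumption~\ref{as:tail} gives
\[
|\log v_{se^x}(\bz)-\log v|\ge\underline\xi|x|-2A(2s)^\rho .
\]
Quantiles are monotone, so for large $c_3$ this forces $|\log(V/s)|\le c(G\Gamma_0t+u^\rho)<\log2$. That event has probability $\preceq s(t+u^\rho)$.

Hence the right side of \eqref{eq:taylor} is $\preceq(\kappa t^2+u^\rho)C_s(\bz)$. Passing from $C_s$ to $\log C_s$ adds an error of at most $\Lambda^2t^2$. Combining $s=u$ and $s=2u$ proves the lemma. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:pack}.}
Draw the $\bw_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $m$ fixed indices and fixed signs, $\|\sum\pm\bw_j\|^2=(m/d)\sum_{l\le d}Z_l^2$, where the $Z_l$ are independent normalized sums of random signs. Comparison with Gaussian moments gives $\E e^{Z_l^2/4}\le\sqrt2$. So the squared norm exceeds $4m$ with probability at most $e^{-d}2^{d/2}<e^{-d/2}$.

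There are at most $(2I)^m\le e^{d/2}$ choices of indices and signs. Hence, for some draw, all these sums have norm at most $2\sqrt m$. If $\bt\in\U$ touched $m$ of the vectors, a suitable choice of signs would give $m\tau<4\sqrt m$. This contradicts the choice of $m$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:hard}.}
Fix $\bt\in\U$. Put $t=\bw_i\tr\bt$, $a=\gamma y\sqrt{t^2+\tau^2}$ and $\xi=\xi_0-\gamma t\in[\underline\xi,\overline\xi]$. Then $\xi_0Y+\phi(t,Y)=a+\xi Y$. Define
\[
W=\frac{\log L(\bt)-a}{\xi},\qquad\omega=\frac{3\gamma y\tau}{\underline\xi},\qquad y_1=\frac{2y}{\underline\xi}>y+1 .
\]
Choose $c_7$ so small that $\omega\le\min\{1,\frac A2e^{-\rho(y+1)}\}$. Put
\[
\omega'=\min\{A/2,\gamma/8\}\,e^{-\rho y_1},\qquad p_0=\frac{\omega'e^{-y_1}}{2m}.
\]
Since $y\le T$ and $1/\gamma\le cT$, we have $p_0\ge e^{-cT}$.

Let $\mathcal B$ be the event that $\bt$ touches $\bw_j$ for some $j\in S\setminus\{i\}$. Then $\mathcal B\subset\{Y\le y\}$ and $P_i(\mathcal B)\le mp$. From \eqref{eq:floor} and $\psi-\gamma y\tau\le\tilde\psi\le\psi$ we obtain:
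\begin{itemize}
\item $W=Y$ on $\{Y>y\}$, and $W\ge Y-\omega$ always;
\item $W\le Y+\omega$ outside $\mathcal B$;
\item $W\le y_1$ on $\{Y\le y\}$, since there $\log L(\bt)\le\xi_0y+5\gamma y\le2y$.
\end{itemize}
Let $W_s=\inf\{x:P_i(W>x)\le e^{-s}\}$. For $s\le y_1$ we have $e^{-s-\omega'}+mp\le e^{-s}$. The three facts therefore give
\[
|W_s-s|\le\begin{cases}\omega+\omega',&0<s<y+1,\\ \omega',&y+1\le s\le y_1,\\ 0,&s>y_1.\end{cases}
\]
In each case $|W_s-s|\le Ae^{-\rho s}$. As $\log v_{e^{-s}}(\bt)=a+\xi W_s$, Assumption~\ref{as:tail} holds.

Since $T\ge y+1$, integrating over $s\ge T$ gives
\[
\big|\log C_\beta(\bt)-\xi_0T-\phi(t,T)+\log(1-\xi_0+\gamma t)\big|\le\omega'\le\gamma/8 .
\]
For $|t|\le\tau$ we have $\phi(t,T)\ge-\gamma(T-y)\tau$. At $\bt=\bw_i$ we have $\phi(1,T)\le-\gamma(T-y)+\gamma y\tau$. The function $-\log(1-\xi_0+\gamma t)$ is decreasing, and $\tau\le y\tau\le1/8$. So if $\bt$ does not touch $\bw_i$,
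\[
\log\frac{C_\beta(\bt)}{C_\beta(\bw_i)}\ge\gamma\Big(\frac78(T-y)-\frac38\Big)\ge\frac{\gamma(T-y)}2 .
\]
This proves the lemma. \qed

\end{document}
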